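# DIFFERENCES OF FRÉCHET SUBDIFFERENTIABLE FUNCTIONS AND A BAIRE-TYPE THEOREM ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

We ask which functions are differences of two real-valued functions having a Fréchet subgradient at every point. On the real line, they are exactly the functions whose restriction to every perfect set has a point of differentiability. If such a function is continuous, both terms can be chosen continuous. If it is $L$-Lipschitz, both terms can be chosen $(3L/2+\delta)$-Lipschitz for any $\delta>0$, and the factor $3/2$ is optimal. In $\mathbb R^n$ the same condition characterizes decomposability with $\varepsilon$-subgradients for every $\varepsilon>0$, but for $n\ge2$ it does not imply an exact decomposition. For proximal subgradients in separable Hilbert spaces, the differences are exactly the functions that agree with a DC-function on each of countably many closed sets covering the space.

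**Keywords:** Fréchet and proximal subgradients; Difference rule; DC-functions; Differentiable restrictions; Baire category

**Mathematics Subject Classification 2020:** Primary: 49J52; Secondary: 26A24, 26A27

## 1 Introduction

This paper concerns the functions generated by subtraction in Fréchet subdifferential calculus. Given a function $\varphi\colon X\to\mathbb R$ on a Banach space and $\varepsilon\ge0$, put

$$\widehat\partial_\varepsilon\varphi(x):=\Big\{p\in X^*\ \Big|\ \liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle p,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.\tag{1.1}$$

The set $\widehat\partial\varphi(x):=\widehat\partial_0\varphi(x)$ is the *Fréchet subdifferential*. We call $\varphi$ *$\varepsilon$-subdifferentiable* if (1.1) is nonempty at **every** point, and *subdifferentiable* if this holds with $\varepsilon=0$.

Mordukhovich, Nam, and Yen [6, Theorem 3.1] proved the difference rule

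$$\widehat\partial(\varphi_1-\varphi_2)(x)\subset\widehat\partial\varphi_1(x)-\widehat\partial\varphi_2(x)\quad\text{whenever }\ \widehat\partial\varphi_2(x)\ne\emptyset.\tag{1.2}$$

They used it to extend optimality conditions for differences of convex functions (*DC-functions*) to "difference programming," where the existence of subgradients takes over the role of convexity. The right-hand side of (1.2) is nonempty everywhere, as it is for continuous convex terms, precisely when both terms are subdifferentiable. We call a difference of two subdifferentiable functions a *DS-function*. Equivalently, it is the sum of a function with lower subgradients everywhere and one with upper subgradients everywhere. *Which functions are DS-functions?*

Answers are known for smaller classes. On $\mathbb R$, the DC-functions are the indefinite integrals of functions of locally bounded variation, and Hartman [3] proved their stability under composition. The closest result we know is due to Kryštof and Zajíček [4]: the differences of lower-$C^1$ functions on $\mathbb R$ are exactly the semismooth functions. All these functions are locally Lipschitz and have one-sided derivatives everywhere. A DS-function need have neither property. On the side of necessary conditions, Zajíček [12] showed that a lower semicontinuous function on an Asplund space is differentiable at all its points of subdifferentiability outside a set of the first category.

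Our main result is that a function $f\colon\mathbb R\to\mathbb R$ is a DS-function if and only if

$$\text{the restriction of $f$ to every perfect set has a point of differentiability.}\tag{B}$$

No regularity of $f$ is assumed. With "continuity" in place of "differentiability," (B) becomes Baire's description of the functions of the first class. The corresponding decomposition statement is *false*: Sierpiński [8] and Mazurkiewicz [5] showed that a function of the first class need not be a difference of finite lower semicontinuous functions. Thus the obstruction present at order zero disappears at order one. We also find the optimal constant for Lipschitz decompositions.

The key step is Lemma 4.2. It constructs one function with a convex corner along every layer of an arbitrary countable closed cover of the line. Its Lipschitz constant is arbitrarily close to 1, however deeply the layers are nested. This uniform bound lets us remove the error $\varepsilon$ from an approximate decomposition by a convergent series of corrections.

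Section 2 fixes terminology and recalls three classical facts. Section 3 characterizes approximate decompositions, as well as exact decompositions for the proximal subgradients of [6, Remark 3.4]. Section 4 proves the main theorem and its consequences. Section 5 shows that (B), although necessary in every $\mathbb R^n$, is not sufficient for $n\ge2$. We do not obtain an intrinsic description of DS-functions in those dimensions.

Throughout, $X$ is a Banach space with separable dual, $Q$ is a countable dense subset of $X^*$, and all functions are real-valued. Lebesgue measure on $\mathbb R$ is denoted by $|\cdot|$.

## 2 Basic Definitions and Preliminaries

The following consequences of (1.1) will be used without comment.

- Every $\varepsilon$-subdifferentiable function is lower semicontinuous.
- Every $\varepsilon$-Lipschitz function is $\varepsilon$-subdifferentiable.
- The sum of an $\varepsilon$-subdifferentiable and an $\eta$-subdifferentiable function is $(\varepsilon+\eta)$-subdifferentiable.
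- If $\varphi\ge\psi$ near $x$ with equality at $x$, then $\widehat\partial_\varepsilon\psi(x)\subset\widehat\partial_\varepsilon\varphi(x)$. In this case we say that $\psi$ *supports* $\varphi$ at $x$.

A functional $p$ is a *proximal subgradient* of $\varphi$ at $x$ if $\varphi(x)+\langle p,\cdot-x\rangle-m\|\cdot-x\|^2$ supports $\varphi$ at $x$ for some $m>0$. The convex terms of a DC-function are understood to be continuous.

A set is *perfect* if it is nonempty, closed, and without isolated points. A *portion* of a set is a nonempty relatively open subset. The restriction $f|_F$ is *differentiable* at $x\in F$ if, for some $p\in X^*$,

$$f(y)-f(x)-\langle p,y-x\rangle=o(\|y-x\|)\quad\text{as }\ y\to x,\ y\in F.$$

A *closed cover* of an open set $O\subset X$ is a sequence $(E_k)_{k\ge1}$ of nonempty closed sets with union $O$. We then write

$$F_0:=\emptyset,\qquad F_k:=E_1\cup\dots\cup E_k.$$

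Two closed covers have a common refinement formed by their nonempty intersections. If $F\subset O$ is closed or open in $X$, then by the Baire category theorem every portion of $F$ contains a portion lying in a single $E_k$.

We say that $f$ is *$\varepsilon$-affine on $E$ with slope $p$* if

$$|f(y)-f(z)-\langle p,y-z\rangle|\le\varepsilon\|y-z\|\quad\text{for all }\ y,z\in E.$$

Let $\mathcal A(X)$ be the class of functions $f$ such that, for every $\varepsilon>0$, there is a closed cover of $X$ on each member of which $f$ is $\varepsilon$-affine. Closed covers play a similar role in composite differentiation [7]. The class $\mathcal A(X)$ is a vector space. It contains $f$ whenever there are $f_j\in\mathcal A(X)$ with $\operatorname{Lip}(f-f_j)\to0$, where $\operatorname{Lip}$ denotes the least Lipschitz constant.

Below, *smooth* means $C^\infty$ if $X$ is a Hilbert space and $C^1$ otherwise. The first classical fact follows from the existence of smooth partitions of unity; see [2, Section VIII.3].

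**Proposition 2.1 (smooth insertion).** *If $a<b$ are continuous functions on an open set $O\subset X$, then there is a smooth function $s$ on $O$ with $a<s<b$.*

The second is a consequence of a lemma of Zahorski.

**Proposition 2.2 (derivatives carried by a given set).** *Let $A\subset\mathbb R$ be bounded and measurable, and let $\beta<|A|$. There is a measurable $\theta\colon\mathbb R\to[0,1]$ that vanishes outside $A$, satisfies $\int\theta>\beta$, and is at every point the derivative of its indefinite integral.*

**Proof.** Choose an $F_\sigma$ set $Z\subset A$ with $|Z|=|A|$ consisting of density points of $A$, and hence of $Z$. For every such set, [11, Lemma 11] provides an approximately continuous function $\zeta$ with $0<\zeta\le1$ on $Z$ and $\zeta=0$ elsewhere. Bounded approximately continuous functions are everywhere the derivatives of their integrals; see [1, Chapter II] for both facts. Take $\theta:=\min\{1,N\zeta\}$ with $N$ large. △

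The third is Whitney's extension theorem for Lipschitz functions [9, Chapter VI, Section 2.2].

**Proposition 2.3 (Lipschitz extension).** *There is a constant $W$ with the following property. If a function on a closed set $C\subset\mathbb R^2$ is $L$-Lipschitz and bounded in absolute value by $L$, then it has a $WL$-Lipschitz extension to $\mathbb R^2$ that is $C^\infty$ outside $C$.*

## 3 Approximate and Proximal Decompositions

We begin with a standard covering argument of the kind used to prove generic differentiability; cf. [12].

**Lemma 3.1 (uniform subgradients on closed sets).** *Let $0\le\varepsilon<\eta$, and let $\varphi$ be $\varepsilon$-subdifferentiable on a nonempty open set $O\subset X$. There are a closed cover $(E_k)$ of $O$, functionals $q_k$, and numbers $r_k>\operatorname{diam}E_k$ such that*

$$\varphi(y)-\varphi(z)\ge\langle q_k,y-z\rangle-\eta\|y-z\|\quad\text{whenever }\ z\in E_k,\ \|y-z\|<r_k.\tag{3.1}$$

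*In particular, $\varphi$ is $\eta$-affine on $E_k$ with slope $q_k$, and every DS-function on $X$ belongs to $\mathcal A(X)$.*

**Proof.** For $q\in Q$ and rational $r>0$, let $A(q,r)$ consist of the points $z$ such that the open ball $B(z,r)$ lies in $O$ and

$$\varphi(z)\le\varphi(y)-\langle q,y-z\rangle+\eta\|y-z\|\quad\text{for all }\ y\in B(z,r).$$

These sets cover $O$, and they are closed because $\varphi$ is lower semicontinuous. Since $X$ is separable, each is a countable union of closed sets of diameter less than $r$. This gives (3.1). Interchanging $y,z\in E_k$ shows that $\varphi$ is $\eta$-affine on $E_k$. The last assertion follows because $\mathcal A(X)$ is a vector space. △

**Lemma 3.2 (differentiable restrictions and closed covers).** *Every function on $X$ satisfying* (B) *belongs to $\mathcal A(X)$. The converse holds if $\dim X<\infty$.*

**Proof.** Assume (B) and fix $\varepsilon>0$. We claim that every nonempty closed set $F$ has a portion on which $f$ is $\varepsilon$-affine. Suppose that $F$ has none, and let $D$ be the set of discontinuity points of $f|_F$. We construct a perfect set $K$ violating (B).

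*Case 1: $D$ is not dense in $F$.* Take a portion $P_\emptyset$ of $F$ whose closure misses $D$. Let $(q_k)_{k\ge0}$ list every element of $Q$ infinitely often. Given a portion $P_\sigma$ with $\sigma\in\{0,1\}^k$, there are $y,z\in P_\sigma$ with

$$|f(y)-f(z)-\langle q_k,y-z\rangle|>\varepsilon\|y-z\|.\tag{3.2}$$

By continuity, choose portions $P_{\sigma0},P_{\sigma1}$ of diameter less than $2^{-k}$, with disjoint closures contained in $P_\sigma$, such that (3.2) holds for all $y\in\overline{P_{\sigma0}}$ and $z\in\overline{P_{\sigma1}}$. The set

$$K:=\bigcap_k\ \bigcup_{\sigma\in\{0,1\}^k}\overline{P_\sigma}$$

is perfect. For each $x\in K$ there are $y_k\in K$ with $y_k\to x$ such that the pair $(y_k,x)$ satisfies (3.2). No $p\in X^*$ is a derivative of $f|_K$ at $x$, since $\|q_k-p\|<\varepsilon/2$ for infinitely many $k$.

*Case 2: $D$ is dense in $F$.* For each $u\in D$ there is $\omega(u)>0$ such that every neighborhood of $u$ contains $u'\in F$ with $|f(u')-f(u)|>\omega(u)$. We can take $u'\in D$, because a continuity point can be replaced by a nearby point of $D$.

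Start with a singleton $A_1\subset D$ and $r_0:=1$. Given a finite set $A_k\subset D$, choose $0<r_k\le r_{k-1}/2$ with $kr_k\le\min_{A_k}\omega$. Form $A_{k+1}$ by adjoining, for each $u\in A_k$, a point $u'\in D$ as above with $\|u'-u\|<r_k$.

The closure $K$ of $\bigcup_kA_k$ is perfect. For every $k$, each $x\in K$ lies within $2r_k$ of some $u\in A_k$, so both $u$ and $u'$ lie within $3r_k$ of $x$. One of them, say $y_k$, satisfies

$$|f(y_k)-f(x)|>\frac{kr_k}2\ge\frac k6\|y_k-x\|.$$

Hence $f|_K$ is nowhere differentiable, and the claim follows.

Let $G$ be the union of all open sets that are contained in countably many closed sets on which $f$ is $\varepsilon$-affine. By the Lindelöf property, $G$ is itself such an open set. If $G\ne X$, the claim gives an open set $U$ such that $U\setminus G\ne\emptyset$ and $f$ is $\varepsilon$-affine on the $F_\sigma$ set $U\setminus G$. Then $U\subset G$, a contradiction. Thus $f\in\mathcal A(X)$.

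Conversely, let $\dim X<\infty$, let $f\in\mathcal A(X)$, and let $F$ be perfect. For each $j$, the portions of $F$ on which $f$ is $(1/j)$-affine have a dense relatively open union. Pick $x$ in all these unions, with corresponding slopes $p_j$. Let $T$ be the set of cluster points of $(y-x)/\|y-x\|$ as $y\to x$ in $F$. Then

$$|\langle p_i-p_j,v\rangle|\le1/i+1/j\quad\text{for all }\ v\in T.$$

So $p_j$ converges pointwise on $\operatorname{span}T$. Extend the limit to $p\in X^*$. Compactness of the unit sphere gives

$$\limsup_{y\to x,\ y\in F}\frac{|f(y)-f(x)-\langle p,y-x\rangle|}{\|y-x\|}\le\frac1j+\sup_{v\in T}|\langle p_j-p,v\rangle|\le\frac2j$$

for every $j$. Hence $f|_F$ is differentiable at $x$. △

To construct decompositions, we look for a function $c$ such that both $c+f$ and $c-f$ have subgradients. This is the device of *control functions* from the theory of DC mappings [10].

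**Lemma 3.3 (gluing of controls).** *Let $(E_k)$ be a closed cover of $X$, let $g_k,c_k$ be continuous on $X$, and let $f=g_k$ on $E_k$. There is a function $c$, continuous if $f$ is, with the following property. For every $x$ there are $k$ with $x\in E_k$ and a function $s$ smooth near $x$ such that*

$$s+c_k+|f-g_k|\quad\text{supports $c$ at $x$.}\tag{3.3}$$

*Consequently, $s+c_k$ supports $c$ at $x$, and $s+c_k\pm g_k$ supports $c\pm f$ at $x$.*

**Proof.** Splitting $E_k$ into the sets $E_k\cap\{|g_k|\le m\}$, we may assume that $f$ is bounded on each $E_k$. Put $h_k:=c_k+|f-g_k|$ if $f$ is continuous, and $h_k:=c_k$ otherwise. Proposition 2.1 gives a continuous function $\widetilde h_k$, smooth outside $E_k$, with

$$h_k\le\widetilde h_k\le h_k+\operatorname{dist}(\cdot;E_k).$$

It also gives a smooth function $s_k$ on $X\setminus F_{k-1}$ such that, on this set,

$$0<u_k:=\widetilde h_k-s_k<2^{-k}\min\{1,\operatorname{dist}(\cdot;F_{k-1})\},$$

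where $\operatorname{dist}(\cdot;\emptyset)=\infty$. Extend $u_k$ by zero to $F_{k-1}$. Then $u:=\sum_ku_k$ is continuous.

Let $x\in F_k\setminus F_{k-1}$. The terms $u_j$ with $j<k$ are smooth near $x$. Those with $j>k$ are nonnegative and vanish at $x$. Hence $\sum_{j<k}u_j-s_k+h_k$ supports $u$ at $x$. If $f$ is continuous, take $c:=u$.

Otherwise take $c:=u+J$, where

$$J:=\sum_{j\le m}\Big(1+2\sup_{F_j}|f|\Big)\quad\text{on }\ F_m\setminus F_{m-1}.$$

Consider $y$ so close to $x$ that $y\notin F_{k-1}$ and $|g_k(y)-g_k(x)|\le1$. If $y\in E_k$, then $J(y)=J(x)$ and $f(y)=g_k(y)$. If not, then

$$J(y)-J(x)\ge1+|f(y)-f(x)|\ge|f(y)-g_k(y)|.$$

Thus $J(x)+|f-g_k|$ supports $J$ at $x$, and (3.3) follows. △

**Theorem 3.4 (approximate decompositions).** *For $f\colon X\to\mathbb R$, the following are equivalent:*

(i) *$f\in\mathcal A(X)$.*

(ii) *For every $\varepsilon>0$ one can write $f=\varphi_1-\varphi_2$, where $\varphi_1$ is $\varepsilon$-subdifferentiable and $\varphi_2$ is subdifferentiable.*

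*If $f$ is continuous, the terms in* (ii) *can be chosen continuous. If $\dim X<\infty$, both conditions are equivalent to* (B).

**Proof.** Under (ii), Lemma 3.1 and a common refinement give a closed cover on whose members $\varphi_1$ is $2\varepsilon$-affine and $\varphi_2$ is $\varepsilon$-affine. This proves (i).

Under (i), let $f$ be $\varepsilon$-affine with slope $p_k$ on the members $E_k$ of a closed cover. Extend $(f-p_k)|_{E_k}$ to an $\varepsilon$-Lipschitz function on $X$ and add $p_k$. The resulting function $g_k$ is continuous and $\varepsilon$-subdifferentiable. Apply Lemma 3.3 with $c_k=0$, and take $\varphi_1:=c+f$ and $\varphi_2:=c$. The last assertion is Lemma 3.2. △

For proximal subgradients, the same gluing gives an exact answer.

**Theorem 3.5 (proximal decompositions).** *Let $X$ be a separable Hilbert space. A function $f\colon X\to\mathbb R$ is a difference of two functions having proximal subgradients everywhere if and only if there is a closed cover of $X$ on each member of which $f$ agrees with a DC-function. If such an $f$ is continuous, both terms can be chosen continuous.*

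**Proof.** Suppose that $f=\psi_k-\chi_k$ on $E_k$, with $\psi_k,\chi_k$ convex and continuous. Apply Lemma 3.3 with $g_k:=\psi_k-\chi_k$ and $c_k:=\psi_k+\chi_k$. At every point, each of $c\pm f$ is supported by the sum of a $C^\infty$ function and a continuous convex function, and so has a proximal subgradient. Now write $f=\frac12(c+f)-\frac12(c-f)$.

For the converse, it suffices by common refinement to treat one function $\varphi$ with proximal subgradients everywhere. For $m\in\mathbb N$, let $A_m$ be the set of $z$ for which some $p_z$ with $\|p_z\|\le m$ satisfies

$$\varphi(y)\ge\varphi(z)+\langle p_z,y-z\rangle-m\|y-z\|^2\quad\text{whenever }\ \|y-z\|<1/m.$$

These sets cover $X$. They are closed by the lower semicontinuity of $\varphi$ and the weak compactness of balls. Split $A_m$ into countably many nonempty closed sets $E$ of diameter less than $1/m$, and put

$$\psi(y):=\sup_{z\in E}\big\{\varphi(z)+\langle p_z,y-z\rangle-m\|y-z\|^2+m\|y\|^2\big\}.$$

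This is a supremum of affine functions with bounded slopes, and it equals $\varphi+m\|\cdot\|^2$ on $E$. Hence $\psi$ is finite, convex, and Lipschitz, and $\varphi=\psi-m\|\cdot\|^2$ on $E$. △

## 4 Exact Decompositions on the Real Line

Theorem 3.4 gives no relation between the decompositions obtained for different values of $\varepsilon$. On the line we can nevertheless reach $\varepsilon=0$.

**Theorem 4.1 (characterization of DS-functions on the line).** *For an arbitrary function $f\colon\mathbb R\to\mathbb R$, the following are equivalent:*

(i) *$f=\varphi_1-\varphi_2$ with $\varphi_1,\varphi_2$ subdifferentiable.*

(ii) *The restriction of $f$ to every perfect set has a point of differentiability.*

(iii) *$f\in\mathcal A(\mathbb R)$.*

*Suppose these conditions hold. If $f$ is continuous, then $\varphi_1,\varphi_2$ can be chosen continuous. If $f$ is $L$-Lipschitz and $\delta>0$, they can be chosen with*

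$$\operatorname{Lip}\varphi_i\le\tfrac32L+\delta,\qquad i=1,2.\tag{4.1}$$

The proof needs two lemmas. The first is a quantitative substitute for Lemma 3.3. Adding one corner for each layer would make the Lipschitz constants accumulate, so we place the derivatives of the summands on disjoint sets.

**Lemma 4.2 (corners along a closed cover).** *Let $(E_k)$ be a closed cover of $\mathbb R$, and let $\lambda>1$. There is a $\lambda$-Lipschitz function $c$ with the following property. For every $x$ there are $k$ with $x\in E_k$ and a function $s$ differentiable at $x$ such that*

$$s+\operatorname{dist}(\cdot;E_k)\quad\text{supports $c$ at $x$.}$$

*In particular, $c$ is subdifferentiable.*

**Proof.** Choose $\tau\in(0,1/2)$ with $(1+\tau)/(1-2\tau)\le\lambda$, and put $d_k:=\operatorname{dist}(\cdot;F_k)$. Divide $\mathbb R\setminus F_k$ into a family $\mathcal J_k$ of nonoverlapping nondegenerate compact intervals, locally finite in $\mathbb R\setminus F_k$, such that

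$$|J|\le\tau\min_Jd_k\quad\text{for all }\ J\in\mathcal J_k.\tag{4.2}$$

*Step 1: choice of disjoint sets.* We construct open sets $U_m\subset\mathbb R\setminus F_m$ such that $U_m\cup F_m$ is a neighborhood of $F_m\setminus F_{m-1}$ and

$$|J\cap U_m|\le2^{-m}\tau|J\cap U_k|\quad\text{whenever }\ k<m,\ J\in\mathcal J_k,\ J\cap U_k\ne\emptyset.\tag{4.3}$$

Suppose that $U_1,\dots,U_{m-1}$ are given. The right-hand sides in (4.3) are positive, and the intervals involved form a family that is locally finite at every point outside $F_{m-1}$. Write $F_m\setminus F_{m-1}$ as a union of compact sets $C_i$, $i\ge1$. Each $C_i$ has an open neighborhood meeting only finitely many of these intervals. Let $\gamma_i>0$ be a lower bound for the corresponding right-hand sides. Inside that neighborhood, choose an open set $V_i\supset C_i$ with $|V_i\setminus C_i|\le2^{-i}\gamma_i$. Then $U_m:=\bigcup_i(V_i\setminus F_m)$ has the required properties.

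The sets $A_k:=U_k\setminus\bigcup_{m>k}U_m$ are pairwise disjoint. By (4.3),

$$|J\cap A_k|\ge(1-\tau)|J\cap U_k|\quad\text{for all }\ J\in\mathcal J_k.\tag{4.4}$$

*Step 2: construction of the summands.* Put $v_k:=(1+\tau)\operatorname{dist}(\cdot;\mathbb R\setminus U_k)$. Its derivative vanishes a.e. outside $U_k$. So for $J=[\alpha,\beta]\in\mathcal J_k$,

$$|v_k(\beta)-v_k(\alpha)|\le(1+\tau)|J\cap U_k|.\tag{4.5}$$

Set $u_k:=0$ on $F_k$ and on every $J\in\mathcal J_k$ that misses $U_k$. If $J$ meets $U_k$, then (4.4) and Proposition 2.2 give a derivative $\theta_J\colon\mathbb R\to[0,1]$ that vanishes outside $(\alpha,\beta)\cap A_k$ and satisfies $\int\theta_J\ge(1-2\tau)|J\cap U_k|$. Define

$$u_k(y):=v_k(\alpha)+\big(v_k(\beta)-v_k(\alpha)\big)\frac{\int_\alpha^y\theta_J}{\int_\alpha^\beta\theta_J},\qquad y\in J.$$

On every $J\in\mathcal J_k$, the function $u_k$ is monotone, agrees with $v_k$ at the endpoints, and has zero one-sided derivatives there. Thus $u_k$ is differentiable on $\mathbb R\setminus F_k$. By (4.5), its derivative there satisfies $|u_k'|\le\lambda\mathbf 1_{A_k}$.

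Since $v_k\le(1+\tau)d_k$, condition (4.2) gives $0\le u_k\le(1+\tau)^2d_k$. Hence $u_k$ is continuous and, as it vanishes on $F_k$, is $\lambda$-Lipschitz on $\mathbb R$. The points of $F_k$ are minimizers of $u_k$, so $|u_k'|\le\lambda\mathbf 1_{A_k}$ holds a.e. on $\mathbb R$.

*Step 3: summation.* Put $c:=\sum_ku_k$. At each point only finitely many terms are nonzero. Since the sets $A_k$ are disjoint, all partial sums are $\lambda$-Lipschitz, and so is $c$.

Let $x\in F_k\setminus F_{k-1}$. Near $x$ the sets $E_k$, $F_k$, and $\mathbb R\setminus U_k$ coincide. Hence $d_k=\operatorname{dist}(\cdot;E_k)$ and $v_k=(1+\tau)d_k$ on a neighborhood of $x$. If $y\in J\in\mathcal J_k$ is close enough to $x$, then $J$ lies in that neighborhood by (4.2), and

$$u_k(y)\ge(1+\tau)\min_Jd_k\ge\min_Jd_k+|J|\ge d_k(y).$$

On $F_k$ both $u_k$ and $d_k$ vanish. The terms $u_j$ with $j>k$ are nonnegative and vanish at $x$. Therefore $s:=\sum_{j<k}u_j$, which is differentiable at $x$, has the required property. △

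**Lemma 4.3 (removal of the error).** *Let $\varepsilon>0$, and let $g\in\mathcal A(\mathbb R)$ be $\varepsilon$-subdifferentiable. There is a subdifferentiable $12\varepsilon$-Lipschitz function $w$ such that $g+w$ is subdifferentiable.*

**Proof.** We first halve the error. Take a closed cover $(E_k)$ such that (3.1) holds for $g$ with $\eta=2\varepsilon$ and, in addition, $g$ is $(\varepsilon/4)$-affine on $E_k$ with slope $p_k$. If $E_k$ has two distinct points, their difference quotient shows that

$$|p_k-q_k|\le3\varepsilon.\tag{4.6}$$

If $E_k$ is a singleton, take $p_k:=q_k$.

Let $x\in E_k$ and $|y-x|<r_k$. Let $z$ be a point of $E_k$ nearest to $y$, so that $|z-x|\le2|y-x|$. Use (3.1) and (4.6) between $z$ and $y$, and the $(\varepsilon/4)$-affine estimate between $x$ and $z$. This gives

$$g(y)-g(x)-p_k(y-x)\ge-5\varepsilon\operatorname{dist}(y;E_k)-\frac\varepsilon2|y-x|.$$

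Take $c$ from Lemma 4.2 with $\lambda=6/5$, and put $w_0:=5\varepsilon(c-c(0))$. Then $w_0$ is subdifferentiable and $6\varepsilon$-Lipschitz, and $g+w_0$ is $(\varepsilon/2)$-subdifferentiable. Moreover, $g+w_0\in\mathcal A(\mathbb R)$ by Lemma 3.1.

Iterating, we obtain subdifferentiable functions $w_j$ with $w_j(0)=0$ and $\operatorname{Lip}w_j\le6\varepsilon2^{-j}$ such that $g+w_0+\dots+w_j$ is $(2^{-j-1}\varepsilon)$-subdifferentiable. The sum $w:=\sum_{j\ge0}w_j$ is $12\varepsilon$-Lipschitz. The Lipschitz constants of its tails tend to zero, so both $w$ and $g+w$ are $\eta$-subdifferentiable for every $\eta>0$.

For any function $\varphi$ on the line,

$$\widehat\partial_\eta\varphi(x)=\big\{p\in\mathbb R\ \big|\ D^-\varphi(x)-\eta\le p\le D_+\varphi(x)+\eta\big\},$$

where $D^-$ and $D_+$ are the upper left and lower right Dini derivatives. If this set is nonempty for all $\eta>0$, then $D^-\varphi(x)<\infty$, $D_+\varphi(x)>-\infty$, and $D^-\varphi(x)\le D_+\varphi(x)$. Hence it is also nonempty for $\eta=0$. Apply this to $w$ and $g+w$. △

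**Proof of Theorem 4.1.** Lemma 3.1 gives (i)⇒(iii), and Lemma 3.2 gives (ii)⇔(iii).

Assume (iii). By Theorem 3.4, $f=\psi_1-\psi_2$, where $\psi_1$ is $1$-subdifferentiable, $\psi_2$ is subdifferentiable, and both are continuous if $f$ is. Since $\psi_1=f+\psi_2\in\mathcal A(\mathbb R)$, Lemma 4.3 applies to $\psi_1$. The decomposition

$$f=(\psi_1+w)-(\psi_2+w)$$

proves (i) and the assertion on continuity.

Now let $f$ also be $L$-Lipschitz, and fix $\varepsilon>0$ and $\lambda>1$. Take a closed cover $(E_k)$ such that $f$ is $\varepsilon$-affine on $E_k$ with slope $p_k$. All difference quotients of $f$ lie in $[-L,L]$, so we may replace $p_k$ by its projection onto this interval. Passing through a nearest point as before, we get

$$|f(y)-f(x)-p_k(y-x)|\le2L\operatorname{dist}(y;E_k)+2\varepsilon|y-x|,\qquad x\in E_k,\ y\in\mathbb R.$$

With $c$ from Lemma 4.2, the functions $2Lc\pm f$ are therefore $2\varepsilon$-subdifferentiable, and they belong to $\mathcal A(\mathbb R)$. Let $w_\pm$ be their $24\varepsilon$-Lipschitz corrections from Lemma 4.3. Then

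$$\varphi_1:=\tfrac12(2Lc+w_++w_-+f),\qquad\varphi_2:=\tfrac12(2Lc+w_++w_--f)$$

are subdifferentiable and have difference $f$. Their Lipschitz constants are at most $\lambda L+L/2+24\varepsilon$, which gives (4.1). △

In the Lipschitz case, $\widehat\partial\varphi_2$ is nonempty and uniformly bounded. So the decomposition also satisfies, at every point, the hypotheses of the limiting difference rule in [6, Corollary 3.3]. We next show that the factor $3/2$ cannot be lowered.

**Proposition 4.4 (sharpness of the Lipschitz bound).** *For every $p\in(0,1)$ there is a $1$-Lipschitz DS-function $f$ on $\mathbb R$ such that*

$$\operatorname{Lip}\varphi_1+\operatorname{Lip}\varphi_2\ge2+p$$

*whenever $f=\varphi_1-\varphi_2$ with subdifferentiable terms.*

**Proof.** Let $C$ be the middle-third Cantor set. Put $f(x):=px$ on $C$ and outside $[0,1]$. On each removed interval $(\alpha,\beta)$, join the endpoint values by two affine pieces. Use slopes $1,-1$, in this order, if the interval is of even generation, and slopes $-1,1$ otherwise. Then $f$ is $1$-Lipschitz. It is affine on each member of a closed cover, so it is a DS-function.

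Consider any decomposition and any $\eta>0$. By Lemma 3.1 and the Baire category theorem, there is a portion $P$ of $C$ on which both $\varphi_i$ satisfy (3.1) and are $\eta$-affine, with slopes $a_i$. Hence $|a_1-a_2-p|\le2\eta$.

The portion $P$ contains both endpoints of some interval $(\alpha,\beta)$ of even generation. Since $\varphi_1=f+\varphi_2$, for small $t>0$ we have

$$\varphi_1(\alpha+t)-\varphi_1(\alpha)\ge(1+a_2-\eta)t,\qquad\varphi_1(\beta-t)-\varphi_1(\beta)\ge(1-a_2-\eta)t.$$

Thus $\operatorname{Lip}\varphi_1\ge1+|a_2|-\eta$. An interval of odd generation and the identity $\varphi_2=\varphi_1-f$ give $\operatorname{Lip}\varphi_2\ge1+|a_1|-\eta$. The sum is at least $2+p-4\eta$, and $\eta$ is arbitrary. △

Theorem 4.1 yields a counterpart of Hartman's composition theorem, with no continuity assumption.

**Corollary 4.5 (calculus of DS-functions on the line).** *If $f$ and $g$ are DS-functions on $\mathbb R$, then so are $g\circ f$, $fg$, $\max\{f,g\}$, $\min\{f,g\}$, and, when $g$ has no zeros, $f/g$. A function $h$ on $\mathbb R$ is a DS-function whenever $\operatorname{Lip}(h-h_j)\to0$ for some DS-functions $h_j$.*

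**Proof.** Take closed covers $(E_k)$ and $(G_l)$ on whose members $f$ and $g$, respectively, are Lipschitz. Fix $k,l$, a common Lipschitz constant $M>0$, and $\varepsilon>0$. Split $E_k$ and $G_l$ into countably many closed sets $E$ and $G$ on which $f$ and $g$ are $(\varepsilon/M)$-affine with slopes $p,q\in[-M,M]$. Each set $E\cap f^{-1}(G)$ is closed, and $g\circ f$ is $2\varepsilon$-affine on it with slope $qp$. Hence $g\circ f\in\mathcal A(\mathbb R)$.

The other operations reduce to linear combinations and compositions with $t^2$, $|t|$, and $1/t$ (given the value $0$ at $0$). These three functions belong to $\mathcal A(\mathbb R)$. The last assertion is the closure property of $\mathcal A(\mathbb R)$ noted in Section 2. △

**Corollary 4.6 (a pointwise sufficient condition).** *Let $f\colon\mathbb R\to\mathbb R$ be continuous. Suppose that at each point outside a countable set, either $f$ has a finite derivative from at least one side, or one of $f,-f$ has a Fréchet subgradient. Then $f$ is a difference of two continuous subdifferentiable functions.*

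**Proof.** Fix $\eta>0$. For rational $q$ and rational $r>0$, take the sets $A(q,r)$ from Lemma 3.1 for $f$ and for $-f$. Take also the sets

$$\big\{z\ \big|\ |f(y)-f(z)-q(y-z)|\le\eta|y-z|\ \text{ for all }y\in(z,z+r)\big\}$$

and their left-sided versions. All these sets are closed, and $f$ is $\eta$-affine on each of their subsets of diameter less than $r$. Together with countably many singletons, they cover $\mathbb R$. Thus $f\in\mathcal A(\mathbb R)$, and Theorem 4.1 applies. △

Lipschitz continuity alone is not sufficient. Suppose that a measurable set and its complement both meet every interval in positive measure. The indefinite integral of its characteristic function is then $(1/3)$-affine on no interval, so it is not a DS-function.

## 5 A Counterexample in Higher Dimensions

Estimate (4.6) has no counterpart in the plane. On a set whose secants are nearly horizontal, a function with a very small Lipschitz constant can force the slope $(0,1)$. We distribute such sets densely.

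**Theorem 5.1 (failure of exact decomposition for $n\ge2$).** *For every $n\ge2$ there is a Lipschitz function $f\colon\mathbb R^n\to\mathbb R$ that satisfies* (B) *but is not a difference of two subdifferentiable functions on any nonempty open set. For $n=2$, it can be chosen differentiable outside a set of Hausdorff dimension zero.*

**Proof.** First let $n=2$, and put $e:=(0,1)$ and $t_i:=4^{-i^2}$. For $0<\theta<1$, consider the compact set

$$K_\theta:=\Big\{\sum_{i\ge1}\xi_it_i\big(1,(-1)^i\theta\big)\ \Big|\ \xi_i\in\{0,1\}\Big\}.$$

Since $\sum_{l>i}t_l\le t_i/3$, this set is covered by $2^i$ sets of diameter at most $t_i$, so it has Hausdorff dimension zero.

If two digit sequences first differ at index $i$, the first coordinates of the corresponding points differ by at least $2t_i/3$, and the second coordinates by at most $4\theta t_i/3$. Thus $\langle e,\cdot\rangle$ is $2\theta$-Lipschitz on $K_\theta$. Changing a single digit shows that every point of $K_\theta$ is approached within $K_\theta$ along each of the two lines through it with directions $(1,\pm\theta)$.

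Let $W$ be as in Proposition 2.3, and choose $\theta_j\in(0,1)$ with $2W\sum_j\theta_j\le1/8$. Enumerate the open discs with rational centers and radii as $(B_j)$. Inductively choose pairwise disjoint homothetic copies $C_j\subset B_j$ of $K_{\theta_j}$ of diameter at most $1$. This is possible because the earlier copies are closed and nowhere dense.

Apply Proposition 2.3 on $C_j$ to $\langle e,\cdot-z_j\rangle$, where $z_j\in C_j$, and add a constant. We obtain a $2W\theta_j$-Lipschitz function $g_j$ that is $C^\infty$ outside $C_j$, vanishes at the origin, and differs from $\langle e,\cdot\rangle$ by a constant on $C_j$. Put

$$f:=\sum_jg_j,\qquad\text{so that }\ \operatorname{Lip}f\le1/8.$$

Each $g_j$ belongs to $\mathcal A(\mathbb R^2)$, being affine on $C_j$ and smooth elsewhere. Hence $f\in\mathcal A(\mathbb R^2)$, and $f$ satisfies (B) by Lemma 3.2.

A convergent series with summable Lipschitz constants is differentiable wherever all its terms are. Therefore $f$ is differentiable outside $\bigcup_jC_j$. For the same reason, $f-g_j$ is differentiable at every point of $C_j$, with gradient of norm at most $1/8$.

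Suppose that $f=\varphi_1-\varphi_2$ on a nonempty open set, with subdifferentiable terms. By Lemma 3.1 and the Baire category theorem, both $\varphi_i$ are $(1/8)$-affine on some disc $B_j$, with slopes $p_i$. Consequently $\|p_1-p_2\|\le3/8$.

Fix this $j$ and let $\eta>0$. A second application of Lemma 3.1 gives a portion $P$ of $C_j$ on which both $\varphi_i$ satisfy (3.1) and are $\eta$-affine, with slopes $a_i$. Pick $z\in P$. Inequality (3.1) holds for all $y$ near $z$ in the plane. Comparing it with the estimate on $B_j$ gives $\|a_i-p_i\|\le1/8+\eta$. Hence $f$ is $2\eta$-affine on $P$ with slope

$$a:=a_1-a_2,\qquad\|a\|\le5/8+2\eta.$$

Put $b:=\nabla(f-g_j)(z)$. Approaching $z$ within $P$ along the two lines with directions $(1,\pm\theta_j)$, we obtain

$$\big|\big\langle e+b-a,(1,\pm\theta_j)\big\rangle\big|\le4\eta.$$

The two direction vectors differ by $2\theta_je$. Therefore

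$$\frac{4\eta}{\theta_j}\ge\langle e+b-a,e\rangle\ge1-\frac18-\frac58-2\eta=\frac14-2\eta.$$

This is false for small $\eta$.

For $n>2$, use the function $x\mapsto f(x_1,x_2)$. It belongs to $\mathcal A(\mathbb R^n)$ and so satisfies (B). A decomposition on an open set would restrict to a decomposition on an open subset of a plane parallel to the first coordinate plane, which is impossible. △

**Remark 5.2 (lack of closedness).** By Theorem 3.5, every partial sum of $\sum_jg_j$ is a difference of two continuous functions with proximal subgradients everywhere. Thus the class of DS-functions, which is closed in the Lipschitz seminorm on the line by Corollary 4.5, is not closed in that seminorm on $\mathbb R^n$ for $n\ge2$.
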